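\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.0cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\CT}{C_{\mathrm T}}
\newcommand{\ellmax}{\ell_{\max}}
\newcommand{\Pn}{\mathcal P_n}
\newcommand{\Pcan}{\mathcal P_n^{\mathrm{can}}}
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Simple T-Prescriptions Are Rare but Have Typical T-Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sch\"urmann showed that non-simple T-prescriptions beat all simple ones in
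T-complexity at infinitely many lengths. We ask how many prescriptions are
simple, and whether a typical simple prescription is also at a disadvantage.
Over a fixed alphabet of size $r\geq2$, the number of valid prescriptions with
maximum codeword length $n+1$ is asymptotic to a constant multiple of $r^n$.
The number of simple ones is asymptotic to $e^{-\gamma}r^n/\log_r n$, where
$\gamma$ is Euler's constant. Non-simple steps behave like prime factors: their
number satisfies a Sathe--Selberg formula and an Erd\H{o}s--Kac law centred at
$\log\log n$. Nevertheless, the T-complexities of a uniformly random simple
prescription and of a uniformly random unrestricted prescription both converge
in distribution to $\mathcal N(0,2e^{-\gamma}-1)$, under the same explicit
centring and scaling. We prove this central limit theorem also for words from
any i.i.d.\ source with positive letter probabilities, refining the known
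first-order entropy law. The proofs follow each primitive necklace through a
random sequence of T-augmentations.
\end{abstract}

\section{Introduction}

A T-prescription is a list $P=((p_1,k_1),\ldots,(p_m,k_m))$ of copy patterns
and copy factors that builds a T-code from an alphabet
\cite{Titchener1984,NicolescuTitchener1998,TitchenerEtAl2005}. Its T-complexity
and the maximum codeword length of its code are
\begin{equation}\label{eq:basic}
\CT(P)=\sum_{i=1}^m\log_2(k_i+1),\qquad
\ellmax(P)=1+\sum_{i=1}^m k_i|p_i|.
\end{equation}
A step is simple if its copy factor is $1$, and a prescription is simple if all
its steps are.

Simple and unrestricted prescriptions have been compared through their best
members. Titchener et al.\ \cite[Sec.~11]{TitchenerEtAl2005} asked whether the
two maxima of $\CT$ differ at infinitely many lengths $N$, and Sch\"urmann
\cite{SchuermannOften} proved that they do. He then showed that the difference
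has order $N^{\log_2(3/2)}/(\log N)^2$ \cite{SchuermannGain}; see
\cite{ClarkTeutsch2015} for earlier work on the maximum. The argument in
\cite{SchuermannOften} notes that both classes are finite at each length. Here
we compare them as finite sets. How large are they? How many non-simple steps
does a prescription usually have? Does the gain at the maximum show up for
typical members? We have not found these questions in the literature, and we
answer all three.

The closest earlier result is Sch\"urmann's entropy law
\cite[Thm.~I.1]{SchuermannEntropy}. For a word of length $N$ from a strictly
positive i.i.d.\ source of entropy $h$, the T-complexity divided by
$e^{-\gamma}hN/\log N$ tends to $1$ in probability and in every $L^b$ with
$1\leq b<\infty$. That paper refers to earlier models suggesting the constant
$e^{-\gamma}$, and it points out that its theorem gives no rate and no
second-order term. Hamano and Yamamoto modelled the growth of T-complexity by a
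differential equation \cite{HamanoYamamoto2009}, and they based a randomness
test on its empirically near-normal distribution \cite{HamanoYamamoto2010}.
Theorem~\ref{thm:clt} proves asymptotic normality, with a centring accurate to
$o(\sqrt{N/\log N})$.

Several of our tools are borrowed. The unweighted random prescription of
Section~\ref{sec:proof}, its comparison with a finite word by a renewal
estimate, and the idea of comparing its evolution with a linear recursion come
from \cite{SchuermannEntropy}. The link between T-augmentation and necklaces
appears in \cite{GulliverEtAl2008}, and our version of it is a variant of Lazard
elimination \cite{Reutenauer1993}. The coefficient extraction follows Selberg
\cite{Selberg1954}. The main new estimate is Lemma~\ref{lem:mean}, which
determines the mean codeword length after $m$ random steps with relative error
$o(m^{-1/2})$. Weights on the copy factors then give access to the simple
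prescriptions, which have vanishing probability.

\section{Problem and Main Theorems}

Fix an alphabet $\A$ of size $r\geq2$. Call $\ellmax(P)-1$ the \emph{size} of
$P$, and let $J(P)$ be the number of non-simple steps. Let $\Pn$ be the set of
valid prescriptions of size $n$, and put
\begin{equation}
\mathcal P_{n,j}=\{P\in\Pn:J(P)=j\}.
\end{equation}
Thus $\mathcal P_{n,0}$ consists of the simple prescriptions of size $n$.

Let $\pi$ be a probability vector on $\A$ with positive entries, extended
multiplicatively to words. We call $\pi(w)$ the \emph{mass} of $w$. Logarithms
without a base are natural, and $h=-\sum_{a\in\A}\pi(a)\log\pi(a)$. For
$t\geq0$ put
\begin{equation}
\Lambda(t)=\sum_{w\in\A^+}\frac{\pi(w)}{|w|}\bigl(1-e^{-t\pi(w)}\bigr),
\qquad
S(t)=\int_0^t e^{\Lambda(y)}\,dy.
\end{equation}
Define $t_n$ by $S(t_n)=n$, and let $\lambda_n=\Lambda(t_n)$. We show in
Section~\ref{sec:definitions} that
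\begin{equation}\label{eq:scales}
e^{\lambda_n}\sim\frac{e^\gamma\log n}{h},\qquad
t_n\sim\frac{e^{-\gamma}hn}{\log n}.
\end{equation}
For counting we take $\pi$ uniform. Then $h=\log r$ and
$\Lambda(t)=\sum_{\ell\geq1}(1-e^{-t/r^\ell})/\ell$.

\begin{theorem}[Counting by non-simple steps]\label{thm:count}
Let $r\geq2$ and let $\pi$ be uniform. There is an entire function $K$,
depending on $r$, with $K(0)=1$ and $K>0$ on $[0,\infty)$, such that
\begin{equation}\label{eq:count}
\sum_{P\in\Pn}z^{J(P)}=r^n\Bigl(K(z)e^{(z-1)\lambda_n}+O(n^{-1/6})\Bigr)
\end{equation}
uniformly on compact sets of complex $z$. Moreover, the following hold as
$n\to\infty$.
\begin{enumerate}
\item[(a)] $|\Pn|\sim K(1)r^n$ and
$|\mathcal P_{n,0}|\sim e^{-\gamma}r^n/\log_r n$.
\item[(b)] For each fixed $\kappa\geq1$, uniformly in
$0\leq j\leq\kappa\lambda_n$,
\begin{equation}
|\mathcal P_{n,j}|=r^ne^{-\lambda_n}\frac{\lambda_n^j}{j!}
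\Bigl(K(j/\lambda_n)+O(1/\lambda_n)\Bigr).
\end{equation}
\item[(c)] For $P$ uniform in $\Pn$, the variable
$(J(P)-\log\log n)/\sqrt{\log\log n}$ converges in distribution to
$\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

We derive this from a statement about arbitrary $\pi$. The \emph{word} of $P$
is $w(P)=p_m^{k_m}\cdots p_1^{k_1}$. Call $P$ \emph{canonical} if
$p_{i+1}\neq p_i^{k_i+1}$ for all $i<m$, and let $\Pcan$ be the set of
canonical members of $\Pn$. By Lemma~\ref{lem:canonical}, the map
$P\mapsto w(P)$ is a bijection from $\Pcan$ to $\A^n$.

A \emph{weight} is a function $g:\{1,2,\ldots\}\to\mathbb C$ such that, for
some constant $B$,
\begin{equation}\label{eq:weight}
g(1)=1,\qquad |g(k)|\leq(k+1)^B\quad(k\geq1).
\end{equation}
Write $g(P)=\prod_i g(k_i)$ and $Z_n(g)=\sum_{P\in\Pcan}g(P)\pi(w(P))$.

\begin{theorem}[Weighted copy factors]\label{thm:weighted}
For every strictly positive $\pi$ and every weight $g$ there is a constant
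$K_g$ such that
\begin{equation}
Z_n(g)=K_g\,e^{(g(2)-1)\lambda_n}+O(n^{-1/6}).
\end{equation}
The implied constant depends only on $\pi$ and $B$. If $g\geq0$, then $K_g>0$.
If $g(k)$ is the indicator that $k+1$ is a power of two, then $K_g=1$.
\end{theorem}

By the last assertion and Lemma~\ref{lem:canonical}, a source word of length
$n$ is the word of a simple prescription with probability asymptotic to
$e^{-\gamma}h/\log n$.

\begin{theorem}[A common normal limit]\label{thm:clt}
Fix a strictly positive $\pi$ and a weight $g\geq0$. For large $n$, choose
$P\in\Pcan$ with probability $g(P)\pi(w(P))/Z_n(g)$. Then
\begin{equation}\label{eq:clt}
\frac{\CT(P)-t_n}{\sqrt{t_n}}\longrightarrow\mathcal N(0,\,2e^{-\gamma}-1)
\quad\text{in distribution}.
\end{equation}
In particular, \eqref{eq:clt} holds for the T-complexity of a word of $n+1$
independent letters with law $\pi$. With $t_n$ defined from the uniform $\pi$,
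it also holds for $P$ uniform in $\Pn$ and for $P$ uniform in
$\mathcal P_{n,0}$.
\end{theorem}

The centring does not depend on $g$. Hence the median T-complexities of the
simple and unrestricted classes differ by $o(\sqrt{n/\log n})$, whereas their
maxima differ by $n^{\log_2(3/2)+o(1)}$, with $\log_2(3/2)>0.58$.

\section{Definitions and Well-Definedness}\label{sec:definitions}

\begin{definition}[T-augmentation and T-prescription]
For a finite prefix code $C\subset\A^+$, a codeword $p\in C$ and an integer
$k\geq1$, put
\begin{equation}
C_{(p)}^{(k)}=\{p^jv:v\in C\setminus\{p\},\ 0\leq j\leq k\}\cup\{p^{k+1}\}.
\end{equation}
A list $P=((p_1,k_1),\ldots,(p_m,k_m))$ is a valid prescription if
$p_i\in C_{i-1}$ for all $i$, where $C_0=\A$ and
$C_i=(C_{i-1})_{(p_i)}^{(k_i)}$.
\end{definition}

All prescriptions below are valid. We use three standard facts, proved in
\cite[Lemmas~1--3]{SchuermannOften}: every $C_i$ is prefix-free, the length
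formula in \eqref{eq:basic} holds, and the copy patterns are distinct. Write
$P^i$ for the first $i$ steps of $P$, and put
\begin{equation}
x_i=\pi(p_i),\qquad e_i=p_i^{k_i+1},\qquad \eps_i=\pi(e_i),\qquad
s_i=\sum_{j\leq i}k_j|p_j|.
\end{equation}
The \emph{terminal word} $e_i$ belongs to $C_i$ but not to $C_{i-1}$. At time
$0$ there is no terminal word, conditions excluding $e_0$ are void, and
$x_0=\eps_0=0$.

The next lemma is the uniqueness of T-decomposition
\cite{NicolescuTitchener1998} in the form we need; compare
\cite[Lemma~IV.1]{SchuermannEntropy}.

\begin{lemma}[Canonical prescriptions]\label{lem:canonical}
\leavevmode
\begin{enumerate}
\item[(a)] Let $P$ be canonical with $m$ steps. Let $\mathcal W(P)$ consist of
the words of $C_m^*$ whose factorization over $C_m$ does not end in $e_m$. Then
$Q\mapsto w(Q)$ is a bijection from the canonical prescriptions beginning with
$P$ onto $\mathcal W(P)w(P)$.
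\item[(b)] Valid prescriptions correspond bijectively to canonical
prescriptions equipped with an ordered factorization of each $k_i+1$ into
integers $d\geq2$. Each factor $d$ gives one step with copy factor $d-1$. The
correspondence preserves the word, the size and the T-complexity.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C'=C_{(p)}^{(k)}$ and $e=p^{k+1}$. Division with remainder by $k+1$ gives
\begin{equation}\label{eq:blocks}
\mathcal B:=p^*(C\setminus\{p\})=e^*(C'\setminus\{e\}).
\end{equation}
So $\mathcal B^*$ is both the set of $C$-products not ending in the factor $p$
and the set of $C'$-products not ending in the factor $e$. Splitting off the
last maximal run of equal factors shows that the nonempty words of
$\mathcal W(P)$ form the disjoint union of the sets
$\mathcal W(P,(p,k))\,p^k$, over $p\in C_m\setminus\{e_m\}$ and $k\geq1$.
Induction on word length proves (a).

The two steps $(p,k),(p^{k+1},k')$ give the same code, terminal word, word and
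T-complexity as the single step $(p,(k+1)(k'+1)-1)$. Cut a valid prescription
wherever $p_{i+1}\neq e_i$, and merge each piece into one step. The result is
canonical. The pieces are recorded by the ordered factorizations, and every
choice of factorizations occurs. This proves (b).
\end{proof}

The T-decomposition of a word $wa$, with $a\in\A$, is the canonical
prescription with word $w$; see \cite[Props.~II.3--II.4]{SchuermannEntropy}.
The T-complexity of $wa$ is defined as that of this prescription.

From now on, constants in $O$, $\ll$ and $\asymp$ may depend on $\pi$ and $B$,
and $c$ denotes such a positive constant, not always the same. Every nonempty
word has mass at most $\pi_{\max}=\max_{a\in\A}\pi(a)<1$, and
$|w|\asymp\log(1/\pi(w))$. Also $\sum_w\pi(w)^{3/2}<\infty$. Since copy
patterns are distinct, every prescription satisfies
\begin{equation}\label{eq:summable}
\sum_i\eps_i\leq\sum_i x_i^2\leq\sum_i x_i^{3/2}\ll1.
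\end{equation}
The series $\Lambda(t)$ is at most $t\sum_w\pi(w)^2$. It is increasing and
concave, and $\Lambda(0)=0$. Hence $S'\geq1$, and $t_n$ exists and is unique.

\begin{lemma}[Sums over words]\label{lem:words}
If $|\psi(y)|\ll\min(y,1/y)^{1/2}$ for $y>0$, then
\begin{equation}\label{eq:dyadic}
\sum_{w\in\A^+}\frac{\pi(w)}{|w|}\,|\psi(t\pi(w))|\ll\frac1{\log t}
\qquad(t\geq2).
\end{equation}
As $t\to\infty$, with sums over nonempty words,
\begin{equation}\label{eq:mertens}
\sum_{\pi(w)>1/t}\pi(w)\sim\frac{\log t}{h},\qquad
\sum_{\pi(w)>1/t}\frac{\pi(w)}{|w|}=\Lambda(t)+o(1)
=\gamma+\log\frac{\log t}{h}+o(1).
\end{equation}
\end{lemma}

\begin{proof}
The mass of $w$ is the probability that an infinite source sequence begins with
$w$. For $j\geq1$, any sequence has $O(1)$ prefixes with mass in
$(2^{-j},2^{1-j}]$, and the nonempty ones have length $\gg j$. The sum in
\eqref{eq:dyadic} is therefore
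$\ll\sum_{j\geq1}j^{-1}2^{-|j-\log_2t|/2}\ll1/\log t$.

Let $L$ be the number of nonempty prefixes of the source sequence with mass
above $1/t$. The two sums in \eqref{eq:mertens} are the expectations of $L$ and
of $1+1/2+\cdots+1/L$. The strong law gives $L/\log t\to1/h$ almost surely, and
for large $t$ this ratio lies between two positive constants. Bounded
convergence evaluates both sums. To compare with $\Lambda(t)$, apply
\eqref{eq:dyadic} to $\psi(y)=1-e^{-y}-\one\{y>1\}$.
\end{proof}

Thus $e^{\Lambda(t)}\sim e^\gamma h^{-1}\log t$ and
$S(t)\sim e^\gamma h^{-1}t\log t$, which proves \eqref{eq:scales}.

\begin{example}[Binary prescriptions of size three]
Over $\{0,1\}$, the prescriptions of size $3$ with first pattern $0$ are
\[
((0,3)),\quad((0,2),(1,1)),\quad((0,1),(1,2)),\quad((0,1),(01,1)),
\quad((0,1),(00,1)).
\]
The first four are canonical, with words $000$, $100$, $110$ and $010$. The
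fifth arises from the first through the factorization $4=2\cdot2$. By symmetry,
$\sum_{P\in\mathcal P_3}z^{J(P)}=4+6z$.
\end{example}

\section{Proof of the Theorems}\label{sec:proof}

We begin with two lemmas that hold for every prescription. A \emph{necklace}
over a set of letters is a nonempty cyclic word that is not a proper power.
Necklaces over $\A$ are denoted by $\nu$, with length $|\nu|$ and mass
$\pi_\nu$. In a necklace over $C_i$, the letters are codewords.

\begin{lemma}[Tracking necklaces]\label{lem:necklaces}
There are bijections $\nu\mapsto\nu_i$ from the necklaces over $\A$ to those
over $C_i$, with $\nu_0=\nu$, that have the following properties.
\begin{enumerate}
\item[(i)] If $p_{i+1}$ is not a letter of $\nu_i$, then $\nu_{i+1}=\nu_i$.
\item[(ii)] If $\nu_i$ is the single letter $p_{i+1}$, then $\nu_{i+1}$ is the
single letter $e_{i+1}$.
\item[(iii)] Otherwise $\nu_{i+1}$ arises from $\nu_i$ by concatenating
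adjacent letters, and it has fewer letters.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the notation of \eqref{eq:blocks} for step $i+1$. Every necklace over $C$
other than the single letter $p$ contains a letter different from $p$. Cutting
after each such letter gives a cyclic word over $\mathcal B$. Cutting commutes
with rotation, so a cyclic word is a proper power over $C$ exactly when it is
one over $\mathcal B$. We obtain a bijection onto the necklaces over
$\mathcal B$. The same holds for the necklaces over $C'$ other than $e$.
Compose the first bijection with the inverse of the second, and send $p$ to
$e$. A block $p^av$ has $a+1$ letters over $C$ and
$\lfloor a/(k+1)\rfloor+1$ letters over $C'$. This gives (i) and (iii).
\end{proof}

In case (ii) we say that step $i+1$ \emph{uses} $\nu$. Each step uses exactly
one necklace. Let $U_i$ be the set of necklaces used in the first $i$ steps.
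Let $q_\nu(i)$ be the product of $k_j+1$ over the steps $j\leq i$ that use
$\nu$. The letters of $\nu_i$ then have total length $|\nu|q_\nu(i)$, and their
masses have product $\pi_\nu^{q_\nu(i)}$.

Direct summation shows that a step $(p,k)$ multiplies
$1-\sum_{v\in C}\pi(v)z^{|v|}$ by $\sum_{a=0}^k(\pi(p)z^{|p|})^a$; see
\cite{TitchenerEtAl2005} and \cite[Prop.~III.3]{SchuermannEntropy}. The factors
of the steps that use a given necklace telescope. Hence
\begin{equation}\label{eq:product}
\begin{gathered}
1-\sum_{v\in C_i}\pi(v)z^{|v|}=(1-z)R_i(z),\\
R_i(z)=\prod_{j\leq i}\sum_{a=0}^{k_j}\bigl(x_jz^{|p_j|}\bigr)^a
=\prod_{\nu\in U_i}\sum_{a=0}^{q_\nu(i)-1}\bigl(\pi_\nu z^{|\nu|}\bigr)^a.
\end{gathered}
\end{equation}
Put $\mu_i=R_i(1)$ and $\beta_i=R_i'(1)/R_i(1)$. Evaluating and differentiating
at $z=1$ gives
\begin{equation}\label{eq:moments}
\sum_{v\in C_i}\pi(v)=1,\qquad \sum_{v\in C_i}|v|\pi(v)=\mu_i,\qquad
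\sum_{v\in C_i}|v|^2\pi(v)=\mu_i(2\beta_i+1).
\end{equation}
The mean codeword length $\mu_i$ increases with $i$, starting from $\mu_0=1$.

\begin{lemma}[Uniform bounds]\label{lem:uniform}
Uniformly over all prescriptions and all $i\leq m$, as $m\to\infty$,
\begin{gather}
\log\mu_i=\sum_{j\leq i}x_j+O(1)\leq\log\log m+O(1),\label{eq:mubound}\\
\beta_i=\sum_{j\leq i}|p_j|x_j+O(1)=\sum_{\nu\in U_i}|\nu|\pi_\nu+O(1)
\leq(1+o(1))\frac{\log m}{h},\label{eq:betabound}\\
\sum_{v\in C_i}|v|^3\pi(v)\ll\log^3m.\label{eq:third}
\end{gather}
If $\rho_i(d)$ is the total mass of the words of length $d\geq1$ in $C_i^*$,
then
\begin{equation}\label{eq:renewal}
\rho_i(d)=1/\mu_i+O(d^{-1/2}\log^4m).
\end{equation}
\end{lemma}

\begin{proof}
The set $U_i$ has at most $m$ members, and a necklace $\nu$ accounts for
$|\nu|$ distinct words. Splitting at the mass $y=1/(m\log m)$ gives, for
$b=0,1,2$,
\begin{equation}\label{eq:split}
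\sum_{\nu\in U_i}|\nu|^b\pi_\nu\leq\sum_{\pi(w)>y}|w|^{b-1}\pi(w)
+O\bigl((\log m)^{b-1}\bigr).
\end{equation}
By \eqref{eq:mertens}, the right side is $\log\log m+O(1)$,
$(1+o(1))h^{-1}\log m$ and $O(\log^2m)$ in the three cases. Taking logarithms
of the two products in \eqref{eq:product} at $z=1$ proves \eqref{eq:mubound}.

Let $q\geq2$, and let $\xi$ take the values $a=0,\ldots,q-1$ with probabilities
proportional to $x^a$, where $0<x\leq\pi_{\max}$. Its mean is $x+O(x^2)$ and
its second moment is $O(x)$. Each product in \eqref{eq:product} expresses
$R_i(z)/R_i(1)$ as the generating function of a sum of independent variables of
this kind, multiplied by the lengths $|p_j|$ or $|\nu|$. This proves
\eqref{eq:betabound}, and it gives
\[
R_i''(1)/R_i(1)\leq\beta_i^2+O\Bigl(\sum_{\nu\in U_i}|\nu|^2\pi_\nu\Bigr)
\ll\log^2m.
\]
The third factorial moment of the codeword length is $3R_i''(1)$, so
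\eqref{eq:third} follows.

For $|z|\leq1$, the factor of $R_i(z)$ belonging to $\nu$ has modulus at least
$(1-\pi_\nu^2)/(1+\pi_\nu)=1-\pi_\nu$. Thus $|R_i(z)|\gg1/\log m$ by
\eqref{eq:split}, while $|R_i'(z)|\leq\mu_i\beta_i\ll\log^2m$. Write
$1/R_i(z)=\sum_jf_jz^j$. Parseval's identity for the derivative gives
$\sum_jj^2f_j^2\ll\log^8m$, so $\sum_{j>d}|f_j|\ll d^{-1/2}\log^4m$ by
Cauchy--Schwarz. By unique factorization, $\rho_i$ has generating function
$1/((1-z)R_i(z))$. Therefore $\rho_i(d)=\sum_{j\leq d}f_j$, and
$\sum_jf_j=1/\mu_i$.
\end{proof}

We now define an infinite random canonical prescription. Let $g\geq0$ be a
weight, and put
\begin{equation}
u=g(2),\qquad G(x)=\sum_{k\geq1}g(k)x^{k-1}=1+ux+O(x^2)
\quad(0\leq x\leq\pi_{\max}).
\end{equation}
Given the history $\F_i$ of the first $i$ steps, choose
$p_{i+1}=v\in C_i\setminus\{e_i\}$ with probability $\pi(v)/(1-\eps_i)$. Then
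choose $k_{i+1}=k$ with probability $g(k)x_{i+1}^{k-1}/G(x_{i+1})$. Denote this
law by $\PP_g$ and its expectation by $\EE_g$. By \eqref{eq:weight},
\begin{equation}\label{eq:ksmall}
\EE_g\bigl[(k_{i+1}-1)^b\mid\F_i,p_{i+1}\bigr]\ll x_{i+1}\qquad(b=1,2,3).
\end{equation}
We omit the subscript when $g\equiv1$. In that case the process is the one in
\cite[Eq.~(47)]{SchuermannEntropy}, and a step with pattern $p$ is non-simple
with probability $\pi(p)$. Multiplying transition probabilities gives, for a
canonical $Q$ with $m$ steps,
\begin{align}
\PP(P^m=Q)&=\pi(w(Q))(1-\eps_m)/\mu_m,\label{eq:path}\\
g(Q)\,\PP(P^m=Q)&=V_m\,\mu_m^{u-1}\,\PP_g(P^m=Q).\label{eq:density}
\end{align}
Here all quantities on the right are evaluated along $Q$, and
\begin{equation}
V_m=\prod_{i\leq m}(1-x_i)\,G(x_i)\,(1+x_i+\cdots+x_i^{k_i})^{1-u}.
\end{equation}
The logarithm of the $i$th factor is $O(x_i^2)$. By \eqref{eq:summable}, $V_m$
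stays between two positive constants and converges along every path to a limit
$V_\infty$.

Let $\sigma_\nu$ be the first time $i\geq0$ at which $\nu_i$ is a single
letter, and let $\tau_\nu$ be the first step that uses $\nu$. Put
\begin{equation}
M_m=\max_\nu\pi_\nu^{q_\nu(m)}.
\end{equation}
This quantity is non-increasing in $m$. It bounds the mass of every codeword of
$C_m$, since each codeword equals $\nu_m$ for some $\nu$. Every necklace of
mass above $M_m$ lies in $U_m$.

\begin{lemma}[Waiting times]\label{lem:waiting}
For every necklace $\nu$ and all $t\geq0$,
\begin{equation}\label{eq:tails}
\PP_g(\sigma_\nu>t)\leq2e^{-ct\sqrt{\pi_\nu}},\qquad
\PP_g(\tau_\nu>t)\leq2e^{-ct\pi_\nu}.
\end{equation}
There is a constant $c_1$ such that, for $m\geq2$ and $y_m=c_1(\log m)/m$,
\begin{equation}\label{eq:max}
\PP_g(M_m\geq y_m)\ll m^{-4},\qquad(\EE_gM_m^4)^{1/4}\ll(\log m)/m.
\end{equation}
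\end{lemma}

\begin{proof}
Suppose that $\nu_i$ has a letter $v$ of mass at least $y$. Selecting $v$
changes $\nu_i$. A terminal word is always new, so until $\nu_i$ changes, $v$
can be excluded only at the first step after time $i$. The conditional expected
time until the next change is thus at most $1+1/y\leq2/y$.

While $\nu_i$ has $a\geq2$ letters, their masses have product $\pi_\nu$. One of
them therefore has mass at least $\pi_\nu^{1/a}$, and each change lowers $a$.
From any history, the expected remaining time until $\sigma_\nu$ is at most
\[
2\sum_{a=2}^{|\nu|}\pi_\nu^{-1/a}
\leq2\pi_\nu^{-1/2}+2|\nu|\pi_\nu^{-1/3}\ll\pi_\nu^{-1/2}.
\]
For $0<y\leq\pi_\nu$, let $\tau_\nu(y)$ be the first $i$ with
$\pi_\nu^{q_\nu(i)}<y$. After $\sigma_\nu$, each change increases $q_\nu$. From
any history, the expected remaining time until $\tau_\nu(y)$ is therefore
\[
\ll\pi_\nu^{-1/2}+\sum_{q\geq1:\ \pi_\nu^q\geq y}\pi_\nu^{-q}\ll1/y.
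\]
If the expected remaining time is always at most $L\geq1$, then Markov's
inequality on consecutive blocks of $\lceil2L\rceil$ steps bounds the tail at
$t$ by $2e^{-t/(5L)}$. Since $\tau_\nu=\tau_\nu(\pi_\nu)$, this proves
\eqref{eq:tails}.

If $M_m\geq y$, then $\tau_\nu(y)>m$ for one of the $O(y^{-2})$ necklaces with
$\pi_\nu\geq y$. Hence $\PP_g(M_m\geq y)\ll y^{-2}e^{-cmy}$, and
\eqref{eq:max} follows for large $c_1$.
\end{proof}

A necklace thus becomes a codeword on the time scale $\pi_\nu^{-1/2}$ or
sooner, and it is then used at a rate close to $\pi_\nu$. The next lemma shows
that the initial delay is negligible even at the precision needed for a central
limit theorem.

\begin{lemma}[Mean codeword length]\label{lem:mean}
For $m\geq2$,
\begin{equation}
\EE_g|\log\mu_m-\Lambda(m)|\ll(m\log m)^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $m$ is large. Restricting \eqref{eq:dyadic} to words that
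are not proper powers gives, for fixed $b\geq3/2$ and $c>0$, and for $t\geq2$,
\begin{equation}\label{eq:necksum}
\sum_\nu\pi_\nu^be^{-cm\pi_\nu}\ll\frac{m^{1-b}}{\log m},\qquad
\sum_\nu\min(\pi_\nu^2,t^{-2})\ll\frac1{t\log t}.
\end{equation}
Put $a_\nu=-\log(1-\pi_\nu)\asymp\pi_\nu$ and $b_\nu=1-\pi_\nu$, and define
\[
Y=\sum_\nu a_\nu\one\{\tau_\nu\leq m\},\qquad
Y_0=\sum_\nu a_\nu(1-b_\nu^m).
\]
We compare $\log\mu_m$ with $Y$, then $Y_0$ with $\Lambda(m)$, and finally $Y$
with $Y_0$.

By \eqref{eq:product},
$\log\mu_m-Y=\sum_{\nu\in U_m}\log(1-\pi_\nu^{q_\nu(m)})$. This is
$O(\sum_\nu\min(\pi_\nu^2,M_m))$, which is always $O(1)$. Using \eqref{eq:max},
and \eqref{eq:necksum} with $t=y_m^{-1/2}$, we get
$\EE_g|\log\mu_m-Y|\ll(m\log m)^{-1/2}$.

Every nonempty word is a power of a unique primitive word. Grouping the terms
of $\Lambda(m)$ accordingly gives
\[
Y_0-\Lambda(m)=\sum_\nu\sum_{j\geq1}\frac{\pi_\nu^j}{j}
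\bigl(e^{-m\pi_\nu^j}-b_\nu^m\bigr).
\]
All terms are nonnegative. For $j=1$ use
$e^{-mx}-(1-x)^m\leq mx^2e^{-mx}$; these terms total $O(1/(m\log m))$ by
\eqref{eq:necksum}. For a fixed $\nu$, the terms with $j\geq2$ total at most
$\sum_{j\geq2}\pi_\nu^je^{-m\pi_\nu^j}\ll\min(\pi_\nu^2,1/m)$, because the
numbers $\pi_\nu^j$ decrease with ratio at most $\pi_{\max}$. Hence
$Y_0-\Lambda(m)\ll m^{-1/2}/\log m$.

It remains to estimate $Y-Y_0$. Telescoping gives
\begin{equation}\label{eq:telescope}
b_\nu^m-\one\{\tau_\nu>m\}=\sum_{i=0}^{m-1}b_\nu^{m-1-i}
\bigl(\one\{\tau_\nu=i+1\}-\pi_\nu\one\{\tau_\nu>i\}\bigr).
\end{equation}
If $\sigma_\nu\leq i<\tau_\nu$, then $\nu_i$ is a codeword of mass $\pi_\nu$.
It differs from $e_i$, which represents a used necklace. Consequently
\begin{equation}\label{eq:hazard}
\pi_\nu\one\{\tau_\nu>i\}=\pi_\nu\one\{\sigma_\nu>i\}
+(1-\eps_i)\,\PP_g(\tau_\nu=i+1\mid\F_i).
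\end{equation}
Put $D_i=\sum_\nu a_\nu b_\nu^{m-1-i}\one\{\tau_\nu=i+1\}$ and
$\overline D_i=\EE_g[D_i\mid\F_i]$. At most one term of $D_i$ is nonzero.
Equations \eqref{eq:telescope} and \eqref{eq:hazard} yield
\begin{equation}\label{eq:three}
Y-Y_0=\sum_{i<m}(D_i-\overline D_i)+\sum_{i<m}\eps_i\overline D_i
-\sum_\nu a_\nu\pi_\nu\sum_{i<\min(m,\sigma_\nu)}b_\nu^{m-1-i}.
\end{equation}

The first sum consists of martingale differences. By \eqref{eq:tails} and
\eqref{eq:necksum}, its second moment is at most
\[
\sum_\nu a_\nu^2\,\EE_g\bigl[b_\nu^{2(m-\tau_\nu)};\tau_\nu\leq m\bigr]
\ll\sum_\nu\pi_\nu^2\bigl(e^{-m\pi_\nu}+\PP_g(\tau_\nu>m/2)\bigr)
\ll\frac1{m\log m}.
\]
The second sum is nonnegative, with the same mean as $\sum_i\eps_iD_i$. We have
$D_i\ll x_{i+1}(1-x_{i+1})^{m-1-i}$. This is $O(1/m)$ for $i<m/2$ and
$O(M_{\lfloor m/2\rfloor})$ otherwise. By \eqref{eq:summable} and
\eqref{eq:max}, the mean is $O((\log m)/m)$.

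In the third term, the inner sum is at most
$\sigma_\nu(e^{-m\pi_\nu/2}+\one\{\sigma_\nu>m/2\})$. By \eqref{eq:tails} and
Cauchy--Schwarz, its mean is $O(\pi_\nu^{-1/2}e^{-cm\pi_\nu})$. The third term
therefore has mean absolute value
$\ll\sum_\nu\pi_\nu^{3/2}e^{-cm\pi_\nu}\ll m^{-1/2}/\log m$. All three
contributions to \eqref{eq:three} satisfy the claimed bound.
\end{proof}

\begin{lemma}[Size after $m$ steps]\label{lem:size}
We have $\EE_g|s_m-S(m)|\ll\sqrt m\log m$ for $m\geq2$. Moreover,
\begin{equation}
\frac{s_m-S(m)}{\sqrt m\,e^{\Lambda(m)}}\longrightarrow
\mathcal N(0,\,2e^{-\gamma}-1)
\end{equation}
in distribution under $\PP_g(\,\cdot\mid E)$, for every fixed $j$ and every
$E\in\F_j$ of positive probability.
\end{lemma}

\begin{proof}
For $b=1,2,3$ we have $\eps_i|e_i|^b\ll\eps_i^{3/4}\leq x_i^{3/2}$. Hence, for
$i<m$,
\begin{equation}\label{eq:conditional}
\EE_g\bigl[|p_{i+1}|^b\mid\F_i\bigr]
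=\sum_{v\in C_i}|v|^b\pi(v)+O(x_i^{3/2}\log^bm).
\end{equation}
By \eqref{eq:summable}, these errors sum to $O(\log^bm)$. By \eqref{eq:ksmall}
and \eqref{eq:betabound}, $\EE_g\sum_{i\leq m}(k_i-1)|p_i|\ll\log m$. Both
$\mu_i$ and $e^{\Lambda(i)}$ are $O(\log i)$ for $i\geq2$, so
Lemma~\ref{lem:mean} gives
$\EE_g|\mu_i-e^{\Lambda(i)}|\ll\sqrt{(\log i)/i}$. Finally,
$\sum_{i<m}e^{\Lambda(i)}=S(m)+O(\log m)$. Together these estimates give
\begin{equation}\label{eq:martingale}
\EE_g\Bigl|s_m-S(m)-\sum_{i<m}\eta_i\Bigr|\ll\sqrt{m\log m},\qquad
\eta_i=|p_{i+1}|-\EE_g\bigl[|p_{i+1}|\mid\F_i\bigr].
\end{equation}
The $\eta_i$ are martingale differences with conditional variances
$O(\log^2m)$. This proves the first assertion.

We next identify the variance. Lemmas~\ref{lem:words} and~\ref{lem:mean} give
$\mu_i/\log i\to e^\gamma/h$ in probability. With probability tending to one,
$U_i$ contains every necklace of mass at least $y_i$. Proper powers have finite
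total mass, so \eqref{eq:mertens} and \eqref{eq:betabound} give
$\beta_i/\log i\to1/h$ in probability. Both ratios are bounded, so their
products converge in $L^1$. By \eqref{eq:moments} and \eqref{eq:conditional},
\[
\frac{\sum_{i<m}\EE_g[\eta_i^2\mid\F_i]}{m\,e^{2\Lambda(m)}}
=\frac{\sum_{i<m}(2\mu_i\beta_i+\mu_i-\mu_i^2)+O(\log^2m)}
{m\,e^{2\Lambda(m)}}
\longrightarrow2e^{-\gamma}-1
\]
in $L^1$. By \eqref{eq:third}, the conditional third absolute moments of
$\eta_i/(\sqrt m\,e^{\Lambda(m)})$ sum to $O(m^{-1/2})$.

A sum of martingale differences is asymptotically normal if its conditional
variance converges in probability to a constant and the conditional Lindeberg
condition holds \cite[Cor.~3.1]{HallHeyde1980}. The third-moment bound implies
that condition. Both hypotheses persist for the terms $i\geq j$ after
conditioning on $E$. The first $j$ terms and the error in
\eqref{eq:martingale} are negligible, because
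$\sqrt m\,e^{\Lambda(m)}\asymp\sqrt m\log m$.
\end{proof}

We now pass to prescriptions of a given size, and we allow complex weights $g$.
The preceding lemmas apply to the unweighted law $\PP$. Put
$\Gamma_m=\prod_{i\leq m}\max(1,|g(k_i)|)$. Given $\F_{i-1}$ and $p_i$, the
twelfth power of the $i$th factor has $\PP$-mean at most $1+cx_i$. Thus
$\Gamma_m^{12}\exp(-c\sum_{i\leq m}x_i)$ is a supermartingale, and
\eqref{eq:mubound} gives
\begin{equation}\label{eq:gamma}
\EE\,\Gamma_m^{12}\ll(\log m)^c\qquad(m\geq2).
\end{equation}
By H\"older's inequality, for any random variable $0\leq Y\leq1$,
\begin{equation}\label{eq:holder}
\EE Y\leq n^{-1/5+o(1)}\quad\Longrightarrow\quad
\EE[\Gamma_nY]\leq n^{-11/60+o(1)}.
\end{equation}
This bound remains $O(n^{-1/6})$ after multiplication by $n^{o(1)}$. All such
estimates below are uniform over weights with the same $B$. Put
\begin{equation}
H=n^{2/5},\qquad\theta=\min\{i:s_i\geq n-H\}.
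\end{equation}
The index $\theta\leq n$ is defined both for the random prescription and for
each member of $\Pcan$.

\begin{lemma}[Transfer to a given size]\label{lem:transfer}
For every weight $g$ and every function $\phi$ on prescriptions with
$|\phi|\leq1$,
\begin{equation}\label{eq:transfer}
\sum_{P\in\Pcan}\pi(w(P))\,g(P)\,\phi(P^\theta)
=\EE\bigl[g(P^\theta)\phi(P^\theta)\bigr]+O(n^{-1/6}).
\end{equation}
\end{lemma}

\begin{proof}
Let $n$ be large. Let $E_1$ be the event that $|e_i|>H/4$ for some
$i\leq\theta$. It is determined by $P^\theta$. Let $E_2$ be the event that some
step $i$ with $\theta<i\leq\theta+H$ is non-simple. By \eqref{eq:third} and
\eqref{eq:ksmall}, $\EE|e_i|^3\ll\log^3n$ for $i\leq n$. Therefore
\[
\PP(E_1)\ll nH^{-3}\log^3n=n^{-1/5}\log^3n.
\]
Outside $E_1$ we have $n-H\leq s_\theta\leq\theta H/4$, so
$\theta\geq n^{3/5}$. Since $\theta$ is a stopping time,
\[
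\PP(E_2\setminus E_1)\leq H\,\EE M_{\lfloor n^{3/5}\rfloor}\ll n^{-1/5}\log n.
\]

On the left of \eqref{eq:transfer}, replace $g(P)$ by
$g(P^\theta)\one_{E_1^c}$. A member of $\Pcan$ has at most $H$ steps after
$\theta$. If its term changes, every infinite prescription beginning with it
lies in $E_1\cup E_2$. The events that the random prescription begins with $P$,
for $P\in\Pcan$, are disjoint. By \eqref{eq:path}, each has probability
$\gg\pi(w(P))/\log n$. The total change is thus
$O(\log n\cdot\EE[\Gamma_n;E_1\cup E_2])$, which is $O(n^{-1/6})$ by
\eqref{eq:holder}.

Now fix a value $Q$ of $P^\theta$ outside $E_1$, and put $d=n-s_\theta$. Then
$d\geq3H/4$ and $d-|e_\theta|\geq H/2$. Lemma~\ref{lem:canonical}(a),
\eqref{eq:renewal} and \eqref{eq:path} give
\begin{align*}
\sum_{P\in\Pcan:\ P^\theta=Q}\pi(w(P))
&=\pi(w(Q))\bigl(\rho_\theta(d)-\eps_\theta\rho_\theta(d-|e_\theta|)\bigr)\\
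&=\PP(P^\theta=Q)\bigl(1+O(n^{-1/5}\log^5n)\bigr).
\end{align*}
Multiply by $g(Q)\phi(Q)$ and sum over $Q$, bounding the error by
\eqref{eq:gamma}. Finally restore the event $E_1$ by \eqref{eq:holder}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Put $u=g(2)$ and $X_m=g(P^m)\mu_m^{1-u}$. With $x=x_{m+1}$,
\begin{align*}
\EE[X_{m+1}\mid\F_m,p_{m+1}]
&=X_m(1-x)\sum_{k\geq1}g(k)x^{k-1}(1+x+\cdots+x^k)^{1-u}\\
&=X_m(1-x)\bigl(1+(1-u)x+ux+O(x^2)\bigr)=X_m\bigl(1+O(x^2)\bigr).
\end{align*}
Here $x\leq M_m$. Cauchy--Schwarz, \eqref{eq:mubound}, \eqref{eq:max} and
\eqref{eq:gamma} give $|\EE X_{m+1}-\EE X_m|\leq m^{-2+o(1)}$. Hence
\begin{equation}\label{eq:constant}
K_g:=\lim_{m\to\infty}\EE X_m\quad\text{exists, and}\quad
\EE X_m=K_g+O(m^{-1/2}).
\end{equation}

Now let $m=\lfloor t_n(1-n^{-1/4})\rfloor$ and
$m'=\lfloor t_n(1+n^{-1/4})\rfloor$. Since $S'\geq1$, both $n-H-S(m)$ and
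$S(m')-n$ are at least $n^{3/4-o(1)}$. By Lemma~\ref{lem:size} and Markov's
inequality, $m<\theta\leq m'$ except with probability at most $n^{-1/4+o(1)}$.
The probability of a non-simple step in $(m,m']$ is at most
$(m'-m)\EE M_m\leq n^{-1/4+o(1)}$. Outside these two exceptional events,
$g(P^\theta)=g(P^m)$. Lemma~\ref{lem:transfer} and \eqref{eq:holder} therefore
give
\[
Z_n(g)=\EE\bigl[X_m\mu_m^{u-1}\bigr]+O(n^{-1/6}).
\]
Concavity gives $0\leq\lambda_n-\Lambda(m)\leq\lambda_n(1-m/t_n)$. So
$\EE|\log\mu_m-\lambda_n|\leq n^{-1/4+o(1)}$ by Lemma~\ref{lem:mean}. Both
$\log\mu_m$ and $\lambda_n$ are $O(\log\log n)$, and hence
\[
\bigl|X_m\mu_m^{u-1}-X_me^{(u-1)\lambda_n}\bigr|
\leq n^{o(1)}\,\Gamma_n\min(1,|\log\mu_m-\lambda_n|).
\]
The asymptotic formula follows from \eqref{eq:holder} and \eqref{eq:constant}.

If $g\geq0$, then \eqref{eq:density} gives $\EE X_i=\EE_gV_i$ for every $i$.
Thus
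\begin{equation}\label{eq:positive}
K_g=\EE_gV_\infty>0.
\end{equation}
Finally, let $g(k)$ indicate that $k+1$ is a power of two. Then $u=0$, and
\eqref{eq:path} gives $\EE X_i=\sum_Qg(Q)\pi(w(Q))(1-\eps_i)$, summed over the
canonical $Q$ with $i$ steps. The sum over the last step telescopes:
\[
\sum_{p\in C_{i-1}\setminus\{e_{i-1}\}}\ \sum_{a\geq1}
\pi(p)^{2^a-1}\bigl(1-\pi(p)^{2^a}\bigr)
=\sum_{p\in C_{i-1}\setminus\{e_{i-1}\}}\pi(p)=1-\eps_{i-1}.
\]
Hence $\EE X_i=\EE X_{i-1}=\cdots=1$, and $K_g=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Define
\begin{equation}
g_z(k)=\sum_{\substack{a\geq1,\ d_1,\ldots,d_a\geq2\\ d_1\cdots d_a=k+1}}
z^{\#\{i:\ d_i\geq3\}}.
\end{equation}
Then $g_z(1)=1$ and $g_z(2)=z$, and $g_0(k)$ indicates that $k+1$ is a power of
two. Lemma~\ref{lem:canonical}(b) gives $\sum_{P\in\Pn}z^{J(P)}=r^nZ_n(g_z)$.
Given $L\geq1$, choose $B$ with $L\sum_{d\geq2}d^{-B}\leq1/2$. For $|z|\leq L$,
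\[
\sum_{k\geq1}|g_z(k)|(k+1)^{-B}\leq\sum_{a\geq1}2^{-a}=1.
\]
So these $g_z$ are weights with a common $B$. Theorem~\ref{thm:weighted} gives
\eqref{eq:count} with $K(z)=K_{g_z}$, together with $K(0)=1$ and $K>0$ on
$[0,\infty)$. For fixed $m$, the expectation $\EE X_m$ is a series of entire
functions of $z$. It converges locally uniformly, because the copy factors have
uniformly geometric tails. The limit in \eqref{eq:constant} is also locally
uniform, so $K$ is entire.

Part (a) follows from $z=1$, $z=0$ and \eqref{eq:scales}. For (b), write
$\lambda=\lambda_n$, $K(z)=\sum_a\alpha_az^a$ and
$(j)_a=j(j-1)\cdots(j-a+1)$. Cauchy's formula on $|z|=1$ gives
\[
r^{-n}|\mathcal P_{n,j}|
=e^{-\lambda}\frac{\lambda^j}{j!}\sum_{a\geq0}\alpha_a\frac{(j)_a}{\lambda^a}
+O(n^{-1/6}).
\]
We have $(j)_a=j^a$ for $a\leq1$, and $0\leq j^a-(j)_a\leq a^2j^{a-1}$ for
$a\geq2$. For $j\leq\kappa\lambda$, the sum therefore differs from
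$K(j/\lambda)$ by at most
$\lambda^{-1}\sum_aa^2|\alpha_a|\kappa^{a-1}=O(1/\lambda)$. In the same range,
$e^{-\lambda}\lambda^j/j!\geq e^{-\lambda}\kappa^{-\kappa\lambda}=n^{-o(1)}$,
so the additive error is absorbed.

For (c), put $z=\exp(\mathrm iy/\sqrt\lambda)$ in \eqref{eq:count} and divide
by $|\Pn|$. The characteristic function of $(J-\lambda)/\sqrt\lambda$ tends to
$e^{-y^2/2}$, and $\lambda=\log\log n+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
By Theorem~\ref{thm:weighted}, $Z_n(g)\sim K_ge^{(u-1)\lambda_n}$, where
$u=g(2)$. In particular $Z_n(g)>0$ for large $n$. Let $\Phi$ be the
distribution function of $\mathcal N(0,2e^{-\gamma}-1)$, and fix a real $y$.

We first work under $\PP_g$. For $m=\lfloor t_n+y\sqrt{t_n}\rfloor$,
\[
\{\theta\leq m\}=\{s_m\geq n-H\},\qquad
S(m)-(n-H)=(y+o(1))\sqrt m\,e^{\Lambda(m)}.
\]
Lemma~\ref{lem:size} gives $\PP_g(\theta\leq m\mid E)\to\Phi(y)$ for every
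fixed $E\in\F_j$ of positive probability. Also
$0\leq\CT(P^\theta)-\theta\leq\sum_{i\leq n}(k_i-1)$, and this sum has mean
$O(\log\log n)$ by \eqref{eq:ksmall} and \eqref{eq:mubound}. So the indicator
\[
\phi_n=\one\{\CT(P^\theta)\leq t_n+y\sqrt{t_n}\}
\]
satisfies $\EE_g[\phi_n\mid E]\to\Phi(y)$ for all such $E$. The bounded
variable $V_\infty$ is an $L^1$ limit of finite linear combinations of
indicators of such events. With \eqref{eq:positive}, we obtain
\begin{equation}\label{eq:mixing}
\EE_g[V_\infty\phi_n]\longrightarrow K_g\Phi(y).
\end{equation}

Put $\Delta_n=V_\theta(\mu_\theta e^{-\lambda_n})^{u-1}$. With probability
tending to one, $t_n/2\leq\theta\leq2t_n$. Since $\mu_i$ is increasing and
$\Lambda(2t)-\Lambda(t/2)\to0$, Lemma~\ref{lem:mean} shows that
$\Delta_n\to V_\infty$ in probability. Lemma~\ref{lem:transfer} and
\eqref{eq:density} give, uniformly in $|\phi|\leq1$,
\begin{equation}\label{eq:final}
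e^{(1-u)\lambda_n}\sum_{P\in\Pcan}\pi(w(P))g(P)\phi(P^\theta)
=\EE_g[\Delta_n\phi(P^\theta)]+o(1).
\end{equation}
Taking $\phi=1$ shows that $\EE_g\Delta_n\to K_g=\EE_gV_\infty$. As
$\Delta_n\geq0$, Scheff\'e's lemma gives $\Delta_n\to V_\infty$ in $L^1$. Now
take $\phi=\phi_n$ in \eqref{eq:final} and use \eqref{eq:mixing}. Under the law
in the theorem, the probability that $\CT(P^\theta)\leq t_n+y\sqrt{t_n}$ tends
to $\Phi(y)$. Since $\log_2(k+1)\leq k$, every $P\in\Pcan$ satisfies
\[
0\leq\CT(P)-\CT(P^\theta)\leq n-s_\theta\leq H=o(\sqrt{t_n}).
\]
This proves \eqref{eq:clt}.

The weight $g\equiv1$ gives the assertion about source words. For uniform
$\pi$, the merging in Lemma~\ref{lem:canonical}(b) sends the uniform laws on
$\Pn$ and on $\mathcal P_{n,0}$ to the laws with weights $g_z$ at $z=1$ and
$z=0$, respectively. It preserves T-complexity, which gives the last two
assertions.
\end{proof}

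\section{Conclusion}

Over every fixed alphabet with at least two letters, the proportion of simple
prescriptions among those of size $n$ has order $1/\log n$. A typical
prescription has about $\log\log n$ non-simple steps. Forbidding them changes
neither the centring nor the limit law of T-complexity. The gain found in
\cite{SchuermannOften,SchuermannGain} is thus a feature of the upper extreme,
and it is invisible on the scale of the typical fluctuations.

One quantity governs both conclusions. A necklace of mass $x$ is first used at
a rate close to $x$, so the mean codeword length after $m$ steps is close to
$e^{\Lambda(m)}$ for every nonnegative weight. Its integral determines the
typical T-complexity, and its reciprocal gives the probability that a word
comes from a simple prescription.

We have no closed form for the constant $K(1)$, and the exponent $1/6$ has not
been optimized. Theorem~\ref{thm:clt} asserts convergence in distribution only,
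without a rate or convergence of moments. Sources with memory are not treated.

\end{document}
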